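# Which Loading Sets the Rate? Approximate Factor Models with Fewer Shocks than Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the loadings of a factor model have strengths $\alpha_1\ge\dots\ge\alpha_r$, principal components estimate the factor space with mean squared error of order $N^{-\alpha_r}$. This paper finds the best possible rate when the $r$ factors are driven by $q<r$ shocks. For generic dynamics, the optimal exponent is $\alpha_q$ within the sample, and either $\alpha_q$ or $\alpha_{q+1}$ at its last date. Zeros on the unit circle produce intermediate exponents such as $(\alpha_1+\alpha_2)/2$. A single formula covers all cases. The lower bounds hold even if the parameters are known, and they are attained by least squares estimators that know neither the dynamics nor the strengths. When $N$ and $T$ are comparable and the $q$ leading factors are strong, factor-augmented regressions generically admit standard inference for every $\alpha_r>0$.

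JEL Classification: C32, C38

Keywords: weak factors, primitive shocks, minimax rates, nonfundamentalness, total least squares.

## 1 Introduction

Onatski (2012) showed that the principal components (PC) estimator is inconsistent when the loadings have bounded sums of squares. Bai and Ng (2023) study the range between this case and strong factors, letting the sum of squared loadings on factor $k$ grow like $N^{\alpha_k}$. They find that the weakest loading governs estimation of the factor space: the average squared error is $O_p(N^{-\alpha_r}+N^{2-2\alpha_r}/T^2)$. Jiang, Uematsu and Yamagata (2023), Choi and Yuan (2024), and Fan, Yan and Zheng (2024) refine the theory of PC in several directions. The term $N^{-\alpha_r}$ remains, because it is the variance of a cross-section regression on the true loadings.

A cross-section regression uses one date at a time. In macroeconomic panels, however, the number $q$ of primitive shocks is often found to be smaller than the number $r$ of factors (Bai and Ng, 2007). The factors then satisfy $r-q$ exact dynamic identities. When all loadings are equally strong, these identities cannot change the rate. When strengths differ, they tie poorly measured factors to well measured ones. Which loading then sets the rate?

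The answer consists of two exponents. The smallest attainable average squared error is of order $N^{-\alpha_*}$. The smallest attainable squared error at the last date, which is what a forecaster needs, is of order $N^{-\alpha_\dagger}$. Both exponents are explicit functions of the strengths and of the zeros of the lag polynomial that generates the factors. For example, suppose $r=2$, $q=1$ and $F_{1t}=\theta(L)F_{2t}$. The exponents are:

| $\theta(L)$ | PC | Optimal, within sample | Optimal, last date |
|---|---|---|---|
| $1-\theta L$, $0<\lvert\theta\rvert<1$ | $\alpha_2$ | $\alpha_1$ | $\alpha_1$ |
| $1-\theta L$, $\lvert\theta\rvert>1$ | $\alpha_2$ | $\alpha_1$ | $\alpha_2$ |
| $(1-L)^d$ | $\alpha_2$ | $\alpha_2+\frac{\alpha_1-\alpha_2}{2d}$ | $\alpha_2+\frac{\alpha_1-\alpha_2}{2d}$ |

Thus, if many series respond to the change in a stationary gap and few respond to its level, the effective strength is the average of the two strengths.

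These rates are feasible with unknown dynamics and with errors that are heteroskedastic and dependent in both dimensions. It suffices to fit $r-q$ dynamic identities to the PC scores by least squares. The resulting factors can be treated as observed in a regression when $T/N^{\alpha_*+\alpha_r}\to0$. The corresponding condition for PC in Bai and Ng (2023) is $T/N^{2\alpha_r}\to0$.

The idea that weak static factors can be recovered from the dynamics of strong ones is due to Gersing, Barigozzi, Rust and Deistler (2023) and Gersing (2024). To my knowledge, the exact exponents, the lower bounds and the attainment of these bounds are new. Section 4 gives a fuller comparison.

Section 2 states the model and defines the exponents. Section 3 treats average errors and factor-augmented regressions. Section 4 treats the end of the sample. Longer proofs are in the Appendix.

The Frobenius, spectral and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_{sp}$ and $\|\cdot\|_{nuc}$, and $A^*$ is the conjugate transpose. For a power series $\Phi(z)=\sum_l\Phi_lz^l$, put $\|\Phi\|^2=\sum_l\|\Phi_l\|^2$. The positive constants $c$ and $C$ do not depend on $N$ or $T$. Limits are taken as $N,T\to\infty$.

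## 2 The Econometric Setup

### 2.1 Heterogeneous Loadings and Singular Dynamics

The $N\times1$ vector $X_t$ is generated by
$$
X_t=\Lambda^0F_t^0+e_t,\qquad F_t^0=\Theta(L)v_t=\sum_{l=0}^n\Theta_lv_{t-l},\qquad t\in\mathbb Z, \tag{1}
$$
where $F^0_t$ is $r\times1$, $v_t$ is $q\times1$, and $1\le q\le r$. Let $F^0=(F_1^0,\dots,F_T^0)'$. The next three conditions together form Assumption A.

**Assumption A1:** Let $B_N=\mathrm{diag}(N^{\alpha_1/2},\dots,N^{\alpha_r/2})$ with $1\ge\alpha_1\ge\dots\ge\alpha_r\ge0$. The loadings are nonrandom, and the eigenvalues of $B_N^{-1}\Lambda^{0\prime}\Lambda^0B_N^{-1}$ are bounded away from zero and infinity.

**Assumption A2:** The real polynomial matrix $\Theta(z)$ is fixed and has rank $q$ for every $z\in\mathbb C$. The matrix $(\Theta_0,\dots,\Theta_n)$ has rank $r$.

**Assumption A3:** The arrays $\{v_t\}$ and $\{e_t\}$ are mutually independent. Each is a linear transformation of independent variables with mean zero, variance one and sub-Gaussian norm at most $M$. The covariance matrix of any finite set of entries of either array has eigenvalues in $[M^{-1},M]$.

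Assumption A1 is the normalization of Bai and Ng (2023), extended to allow $\alpha_r=0$.

The process $v_t$ need not be white noise, so A2 does not restrict the factors to be a moving average. By the Smith–McMillan form, any process whose spectral density is rational and of constant rank $q$ equals $\Theta(L)v_t$ for some $\Theta$ of full column rank everywhere, with the spectral density of $v_t$ bounded above and below. This covers stacked lags of dynamic factors and stable vector autoregressions with singular innovations. The second part of A2 makes the covariance matrix of $F_t^0$ nonsingular.

For stationary arrays, the eigenvalue condition in A3 says that the spectral density is bounded above and below. Stationarity itself is not required.

### 2.2 Two Exponents

The information about $v$ at frequency $\omega$ is comparable to $G(e^{i\omega})$, where $G(z)=\Theta(z)^*B_N^2\Theta(z)$. This suggests measuring the difficulty of the problem by
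$$
R_N=\frac1{2\pi}\int_{-\pi}^{\pi}\mathrm{tr}\,G(e^{i\omega})^{-1}\,d\omega .
$$
By A2, $\mathrm{tr}\,G(z)^{-1}\le CN^{-\alpha_r}$ on the unit circle.

For a set $I$ of at most $q$ rows of $\Theta$, let $\alpha(I)=\sum_{i\in I}\alpha_i$. Let $d_I(\zeta)$ be the smallest order of vanishing at $\zeta$ among the $|I|\times|I|$ minors formed from these rows, with $d_\emptyset=0$. Sets whose minors all vanish identically are discarded. Define
$$
m_k(\zeta,\tau)=\max_{|I|=k}\{\alpha(I)-2\tau d_I(\zeta)\}
$$
and
$$
\alpha_*=\min_{|\zeta|=1}\ \min_{\tau\ge0}\ \{\tau+m_q(\zeta,\tau)-m_{q-1}(\zeta,\tau)\}. \tag{2}
$$

Two indices are also needed:

- $k_0$ is the smallest $k$ such that the first $k$ rows of $\Theta(z)$ have rank $q$ for some $z$.
- $k_1$ is the smallest $k$ such that they have rank $q$ for all $|z|<1$.

Thus $q\le k_0\le k_1\le r$. The $k_0$ strongest factors carry all the shocks, and the $k_1$ strongest are fundamental for $v_t$. The second exponent is
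$$
\alpha_\dagger=\min(\alpha_*,\alpha_{k_1}). \tag{3}
$$

**Lemma 1.** *Under Assumptions A1 and A2:*

*(i) $R_N\asymp N^{-\alpha_*}$.*

*(ii) $\alpha_r\le\alpha_\dagger\le\alpha_*\le\alpha_{k_0}$, and $\alpha_*>\alpha_r$ if and only if $\alpha_{k_0}>\alpha_r$.*

*(iii) If the first $k_0$ rows of $\Theta$ have rank $q$ on the whole unit circle, then $\alpha_*=\alpha_{k_0}$.*

**Proof.** Let $g_k(z)$ be the sum of the principal $k\times k$ minors of $G(z)$, with $g_0=1$. Then $\mathrm{tr}\,G^{-1}=g_{q-1}/g_q$. By the Cauchy–Binet formula,
$$
g_k(z)=\sum_{|I|=k}N^{\alpha(I)}\sum_{|I'|=k}|\det\Theta_{I,I'}(z)|^2. \tag{4}
$$
Each $\zeta$ on the circle therefore has an arc $|\omega|\le\eta$, not depending on $N$, on which
$$
g_k(\zeta e^{i\omega})\asymp\max_{|I|=k}N^{\alpha(I)}|\omega|^{2d_I(\zeta)}.
$$
Write $\psi_\zeta(\tau)$ for the expression in braces in (2). The substitution $|\omega|=\eta N^{-\tau}$ shows that the arc contributes to $R_N$ an amount of order
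$$
\log N\int_0^\infty N^{-\psi_\zeta(\tau)}\,d\tau.
$$
The function $\psi_\zeta$ is continuous and has finitely many linear pieces. Its slopes are odd integers, so no piece is flat. The last slope is one, because $\Theta(\zeta)$ has rank $q$. Hence the contribution is of order $N^{-\min_\tau\psi_\zeta(\tau)}$. There are finitely many distinct functions $\psi_\zeta$, and finitely many arcs cover the circle. This proves (i).

Next, $m_k(\zeta,0)$ is the largest weight of $k$ rows that are linearly independent over the rational functions. Scanning the rows in order, and keeping each one that raises the rank, attains this maximum for every $k$ at once. So $\psi_\zeta(0)=\alpha_{k_0}$. The bound $g_{q-1}/g_q\le CN^{-\alpha_r}$ gives $\psi_\zeta(\tau)\ge\tau+\alpha_r$. Since the minimum in (2) is attained, (ii) follows.

Under the condition in (iii), $G\succeq cN^{\alpha_{k_0}}I_q$ on the circle. Hence $\alpha_*\ge\alpha_{k_0}$ by (i). $\Box$

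Suppose $q<r$. Outside a set of coefficients of measure zero, the determinant of the first $q$ rows has no zero on the circle, and the first $q+1$ rows have full column rank everywhere. The latter is the generic zero-freeness of tall systems (Anderson and Deistler, 2008). So generically $\alpha_*=\alpha_q$. In that case $\alpha_\dagger=\alpha_{q+1}$ if the determinant has a zero inside the circle, and $\alpha_\dagger=\alpha_q$ otherwise.

Zeros on the circle arise naturally from differencing. For $\Theta(z)=((1-z)^d,1)'$ we have $\psi_1(\tau)=\tau+\max(\alpha_1-2d\tau,\alpha_2)$, which gives the last row of the table.

## 3 Average Errors in Estimating the Factor Space

### 3.1 A Lower Bound

The first result gives the estimator the true parameters, the whole history and future of the panel, and the most favorable rotation.

**Proposition 1.** *Suppose Assumption A holds, $v$ and $e$ are Gaussian, and $TN^{\alpha_r-\alpha_*}\to\infty$. There is $c>0$ such that every $T\times r$ matrix $\check F$ computed from $\{X_t\}_{t\in\mathbb Z}$ and the parameters satisfies*
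$$
\Pr\Big(\min_{H\in\mathbb R^{r\times r}}\frac1T\|\check FH-F^0\|^2\ge cN^{-\alpha_*}\Big)\to1.
$$

The sample size condition is implied by $N^{1-\alpha_r}/T\to0$, which is Assumption A4′ of Bai and Ng (2023). The bound holds at every admissible $(\Lambda^0,\Theta)$, so it is stronger than a minimax bound.

### 3.2 An Estimator That Attains the Bound

Let the panel be observed for $t=1-2T_0,\dots,T$. Call the first $T_0$ dates the initial block, and skip the next $T_0$. Let $\hat V$ be the $N\times r$ matrix of leading right singular vectors of the initial block. For $t=1,\dots,T$, the PC scores are
$$
y_t=\hat V'X_t=s_t+\xi_t,\qquad s_t=H'F_t^0,\qquad \xi_t=\hat V'e_t,\qquad H=\Lambda^{0\prime}\hat V .
$$
The scores are not standardized, so all of them have noise of the same order. Taking weights from a separate block follows Fan and Liao (2022).

**Assumption B:** (i) $T_0\to\infty$ and $T_0\le T/4$. The $\beta$-mixing coefficients of $\{v_t\}$ and of the $N$-vector process $\{e_t\}$ at lag $\lfloor T_0/2\rfloor$ tend to zero. (ii) $\lambda_{\min}(\Lambda^{0\prime}\Lambda^0)\ge K(1+N/T_0)$, where $K$ is a sufficiently large constant depending only on $\Theta$ and $M$.

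**Assumption C:** $T_0\log(NT)\le T$.

The mixing condition holds for finite moving averages. It also holds for cross-sectional mixtures of $N$ independent, uniformly stable Gaussian AR(1) series when $T_0/\log N\to\infty$. If $\alpha_r>0$ and $T_0=\lfloor T/\log(NT)\rfloor$, then B(ii) and C hold whenever $N^{1-\alpha_r}\log(NT)/T\to0$. This is A4′ up to a logarithm.

**Lemma 2.** *Under Assumptions A and B, with probability tending to one, $H'=JB_N$ for a matrix $J$ whose singular values lie in $[c,C]$. In particular, $\|H^{-1}\|^2\le CN^{-\alpha_r}$.*

The scores therefore inherit the strengths of the loadings. Now fix $\ell\ge qn$. Let $\mathcal A_q$ be the set of real $(r-q)\times r$ polynomial matrices of degree at most $\ell$ that have full row rank at some $z$. Define
$$
\mathrm{SSR}(q)=\inf_{A\in\mathcal A_q}\ \min\Big\{\sum_{t=1}^T\|y_t-F_t\|^2:\ A(L)F_t=0\ \text{ for }\ell<t\le T\Big\}. \tag{5}
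$$
There is no constraint when $q=r$.

Stack $y_t,s_t,\xi_t$ into vectors $y,s,\xi\in\mathbb R^{rT}$. For given $A$, the inner minimizer is $Q_Ay$, where $Q_A$ is an orthogonal projector. Choose any $\hat A$ whose criterion is within one of the infimum. Put $\hat Q=Q_{\hat A}$, and let $\hat F$ be $\hat Qy$ arranged as a $T\times r$ matrix. Criterion (5) is the global total least squares criterion of Roorda and Heij (1995), applied here to PC scores.

Let $P$ be the projector onto the paths $\{H'\Theta(L)a_t\}_{t=1}^T$ generated by $T$-periodic sequences $a_t\in\mathbb R^q$. Apart from boundary terms, $P\xi$ is the error that would be made if the identities were known.

**Lemma 3.** *Under Assumptions A and B:*

*(i) $\|(I_T\otimes H'^{-1})P\xi\|^2=O_p(TN^{-\alpha_*}+N^{-\alpha_r})$.*

*(ii) $\|\hat Qy-s-P\xi\|^2=O_p(TN^{-\alpha_*}+\log(NT))$.*

Part (ii) is the main step. Because the noise has unknown correlations, an incorrect identity can lower the noise part of the criterion. The proof bounds this gain by the nuclear norm of $Q_A-P$, and bounds that norm in turn by the signal lost.

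Lemmas 2 and 3 give $\hat FH^{-1}-F^0=\Delta_1+\Delta_2$, where $\Delta_1$ is $(I_T\otimes H'^{-1})P\xi$ arranged as a matrix and
$$
\|\Delta_1\|^2=O_p\Big(\frac T{N^{\alpha_*}}+\frac1{N^{\alpha_r}}\Big),\qquad
\|\Delta_2\|^2=O_p\Big(\frac T{N^{\alpha_*+\alpha_r}}+\frac{\log(NT)}{N^{\alpha_r}}\Big). \tag{6}
$$
Assumption B(ii) implies $N^{\alpha_r}\ge c(1+N/T_0)$. Hence $\log(NT)/(N^{\alpha_r}T)$ is $O(\log N/N)$, and it is $O(1/N)$ under Assumption C. This proves part (i) of the next result. Part (ii) is proved in the Appendix.

**Proposition 2.** *Suppose Assumptions A and B hold.*

*(i) The estimator satisfies*
$$
\frac1T\|\hat FH^{-1}-F^0\|^2=O_p\Big(\frac1{N^{\alpha_*}}\Big)+O_p\Big(\frac{\log(NT)}{N^{\alpha_r}T}\Big).
$$
*The right side is $O_p(N^{-\alpha_*})$ if $\alpha_*<1$ or if Assumption C holds.*

*(ii) If $\alpha_r>0$ and $\log N=o(T)$, the smallest $q'\ge1$ with $\mathrm{SSR}(q')\le T\log N$ equals $q$ with probability tending to one.*

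Propositions 1 and 2 identify $N^{-\alpha_*}$ as the optimal rate. By Lemma 1(ii), it improves on $N^{-\alpha_r}$ exactly when the factors that are stronger than the weakest already carry all $q$ shocks.

Part (i) allows $\alpha_r=0$ with $N\asymp T$ and $T_0=\lfloor T/4\rfloor$, provided B(ii) holds. PC is inconsistent in that regime, whereas $\hat F$ converges at a polynomial rate if $\alpha_{k_0}>0$.

The first $2T_0$ dates can also be recovered when $\alpha_*>0$. Compute a second estimate, with rotation $H_2$, using weights from the end of the sample. The same proof applies to it. Regress $\hat F$ on this estimate over their common dates, of which there are at least $T/2$. If $\eta^2$ denotes the rate in (i), the coefficient is $H_2^{-1}(I_r+O_p(\eta))H$. The fitted values therefore extend $\hat F$ to the whole sample with the same rotation and rate.

### 3.3 Implications for Factor-Augmented Regressions

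Consider
$$
Y_{t+h}=\gamma'F_t^0+\beta'W_t+\epsilon_{t+h},\qquad t=1,\dots,T.
$$
Put $z_t=(F_t^{0\prime},W_t')'$, and let $(\hat\gamma,\hat\beta)$ be the least squares coefficients when $\hat F_t$ replaces $F_t^0$.

**Proposition 3.** *Let Assumptions A and B hold, with $\{v_t,W_t,\epsilon_t\}$ independent of $\{e_t\}$. Suppose $T^{-1}\sum_tz_tz_t'\to_p\Sigma_z>0$, $\sum_t\epsilon_{t+h}^2=O_p(T)$, and $T^{-1/2}\sum_tz_t\epsilon_{t+h}\to_d\mathcal N(0,\Sigma_{z\epsilon})$. If $\alpha_r>0$ and $T/N^{\alpha_*+\alpha_r}\to0$, then*
$$
\sqrt T\begin{pmatrix}H\hat\gamma-\gamma\\ \hat\beta-\beta\end{pmatrix}\to_d\mathcal N(0,\Sigma_z^{-1}\Sigma_{z\epsilon}\Sigma_z^{-1}).
$$

**Proof.** Let $U$ have rows $(z_t',\epsilon_{t+h})$, and put $\Delta=\Delta_1+\Delta_2$. The vector $(H\hat\gamma,\hat\beta)$ is the coefficient in the regression on $(F^0+\Delta,W)$. By the normal equations, it suffices to show that $\|\Delta\|^2$ and $U'\Delta$ are $o_p(\sqrt T)$.

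The growth condition gives $T=o(N^2)$. So (6) yields $\|\Delta_2\|=o_p(1)$, and hence $U'\Delta_2=o_p(\sqrt T)$. Since $\alpha_r\le\alpha_*$, we also have $\|\Delta_1\|^2=o_p(\sqrt T)$.

By B(i), at a cost of $o(1)$ in total variation, we may take $\{e_t\}_{t\ge1}$ independent of $(\hat V,U)$. Given $(\hat V,U)$, each entry of $U'\Delta_1$ is linear in $\xi$. It has mean zero and variance at most $M\|U\|^2\|H^{-1}\|^2=O_p(TN^{-\alpha_r})=o_p(T)$. $\Box$

For $N\asymp T$, the requirement is $\alpha_*+\alpha_r>1$ in place of $\alpha_r>1/2$. It holds for every $\alpha_r>0$ when $\alpha_*=1$. Although $\hat F_t$ uses later observations, $\epsilon_{t+h}$ is allowed to be correlated with later shocks.

## 4 The End of the Sample

At date $T$, only a one-sided filter is available. There are two possible obstacles. Zeros inside the circle prevent a one-sided inversion of the strongest rows of $\Theta$. Zeros on the circle require the filter to switch between different sets of rows over narrow frequency bands. The next lemma shows that the switching can be done one-sidedly at no cost in rate. It also shows that the interior zeros cost at most $N^{-\alpha_{k_1}}$.

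**Lemma 4.** *Suppose A1 and A2 hold, and let $p\to\infty$ with $N^{\alpha_1-\alpha_r}=O(p^2)$. For large $N$, there is a real $r\times r$ polynomial matrix $\Phi(z)$ of degree at most $p$ such that*
$$
\Phi(z)B_N\Theta(z)=\Theta(z),\qquad \|\Phi\|^2\le CN^{-\alpha_\dagger}.
$$

A filter that performs as well as $\Phi$ can be learned by imitating the two-sided estimate. Put $T_1=T-2T_0$ and $p=\lceil\sqrt{T_0}\rceil$, and proceed as follows.

1. Compute $\hat F_t$ from (5), using dates $1,\dots,T_1$.
2. Regress $\hat F_t$ on $y_t^{(p)}=(y_t',\dots,y_{t-p}')'$ over $p<t\le T_1$, obtaining the coefficient matrix $\hat b$.
3. Report $\hat F_{T|T}=\hat b'y_T^{(p)}$.

**Proposition 4.**

*(i) Under Assumptions A, B and C,*
$$
\|H'^{-1}\hat F_{T|T}-F_T^0\|^2=O_p(N^{-\alpha_\dagger}).
$$

*(ii) Under Assumption A with Gaussian $v$ and $e$, there is $c>0$ such that every $\check F_T$ computed from $\{X_t\}_{t\le T}$ and the parameters satisfies*
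$$
\Pr\big(\|\check F_T-F_T^0\|^2\ge cN^{-\alpha_\dagger}\big)\ge\tfrac12 .
$$

The rotation $H$ depends only on the data and $\Lambda^0$, so (ii) applies to the rotated estimator in (i). The rate is therefore exact. When $\alpha_{k_1}<\alpha_*$, the best real-time estimate is less precise than the best historical estimate by a power of $N$.

These results can now be compared with earlier work. Two-sided recovery of the common component through the $q$ dynamic eigenvalues goes back to Forni, Hallin, Lippi and Reichlin (2000). Building on it, Gersing et al. (2023) consistently estimate factors of bounded strength, at rates that involve the bandwidth of a spectral estimator. Gersing (2024) instead regresses the panel on finitely many lags of the strong factors, which must be fundamental. The resulting common components have squared error $O_p(N^{-1}+T^{-1})$.

Those two papers do not need the lower bound on the weak loadings in B(ii), and the first allows infinitely many weak factors. The present paper covers every profile of strengths and every configuration of zeros allowed by A2, and its upper and lower bounds match.

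For strong loadings, Doz, Giannone and Reichlin (2011) and Barigozzi and Luciani (2019) analyze Kalman smoothing. In that case both exponents equal one. That nonminimum-phase zeros limit the accuracy of a filter as measurement noise vanishes is classical (Kwakernaak and Sivan, 1972). Formula (3) quantifies this limit when the noise vanishes at $r$ different speeds. Heij, Scherrer and Deistler (1997) study criteria of the form (5) for dynamic factor models of fixed dimension.

## 5 Conclusion

The weakest loading determines how well PC estimates the factor space. With fewer shocks than factors, the best attainable rate is generically set by the $q$-th strength within the sample, and by the $q$-th or $(q+1)$-th at its end. Formulas (2) and (3) cover the remaining cases.

The analysis has limits. The number of factors and an upper bound on the lag length are taken as known, and the dynamic singularity must be exact. The exponents refer to a fixed $\Theta$, and the constants deteriorate as a zero approaches the circle. Finally, (5) is a nonconvex problem in a fixed number of coefficients, and the theory concerns its approximate global minimizer.

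## Appendix

Two published results are used.

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013). Let $\varepsilon$ have independent coordinates with mean zero, variance one and sub-Gaussian norm at most $M$. For nonrandom $A$ and $x>0$, with probability at least $1-2e^{-x}$,
$$
|\varepsilon'A\varepsilon-\mathrm{tr}A|\le C(\|A\|\sqrt x+\|A\|_{sp}\,x).
$$
By truncation, this extends to infinite $\varepsilon$ when $A$ has finite rank.

**Sign patterns** (Warren, 1968; Pollack and Roy, 1993). A family of $m\ge d$ real polynomials of degree at most $D$ in $d$ variables produces at most $(CDm/d)^d$ sign vectors in $\{-,0,+\}^m$.

Under A3, a finite vector $w$ of distinct entries of $(v,e)$ equals $\Psi\varepsilon$ with $M^{-1}I\preceq\Psi\Psi'\preceq MI$. The same holds for $(v,\xi)$ when $\hat V$ is nonrandom. Three consequences are used below.

- **(F1)** For nonrandom $a$, $|a'w|\le C\|a\|\sqrt x$ with probability at least $1-2e^{-x}$.
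- **(F2)** For nonrandom $0\preceq A\preceq I$, $w'Aw\le C(\mathrm{tr}A+x)$ with probability at least $1-2e^{-x}$.
- **(F3)** Any sample cross-moment of two coordinates, at any lag and over $T$ dates, has variance at most $C/T$.

### Proofs for Section 3

**Proof of Proposition 1.** Put $\sigma^2=1/M$. A Gaussian array with covariance at least $\sigma^2I$ is distributed as an i.i.d. $\mathcal N(0,\sigma^2)$ array plus an independent Gaussian array. Reveal these second components of $v$ and $e$ to the estimator. Given all its information, $F^0$ is then Gaussian, with the same conditional covariance as in the model where $v$ and $e$ are i.i.d. $\mathcal N(0,\sigma^2)$.

In that model, the Wiener smoothing formula gives
$$
\mathrm{tr}\,\mathrm{Var}(F_t^0\mid X)=\frac{\sigma^2}{2\pi}\int_{-\pi}^\pi\mathrm{tr}\big[\Theta(I+\Theta^*\Lambda^{0\prime}\Lambda^0\Theta)^{-1}\Theta^*\big]d\omega\ge cR_N. \tag{7}
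$$
The inequality holds because $\Theta^*\Theta\succeq cI$ and $I+\Theta^*\Lambda^{0\prime}\Lambda^0\Theta\preceq CG$.

Let $\Omega$ be the conditional covariance of $\mathrm{vec}F^0$. By (7) and Lemma 1, $\mathrm{tr}\,\Omega\ge cTN^{-\alpha_*}$. Comparison with date-by-date regression on $\Lambda^0$ gives $\|\Omega\|_{sp}\le CN^{-\alpha_r}$. Thus $\|\Omega\|_{sp}=o(\mathrm{tr}\,\Omega)$.

The quantity $\min_H\|\check FH-F^0\|^2$ is the squared distance from $\mathrm{vec}F^0$ to a known subspace of dimension at most $r^2$. Its conditional mean $m$ is at least $\mathrm{tr}\,\Omega-r^2\|\Omega\|_{sp}$. As the squared norm of a Gaussian vector, it has conditional variance at most $4\|\Omega\|_{sp}m$. By Chebyshev's inequality, it falls below $m/2$ with probability at most $16\|\Omega\|_{sp}/m\to0$. $\Box$

**Proof of Lemma 2.** Write the initial block as $X=F\Lambda^{0\prime}+e$. By (F1) and nets of the two unit spheres, $\|e\|_{sp}^2\le C(N+T_0)$ with probability tending to one. By (F3) and A2, $\lambda_{\min}(F'F)\ge cT_0$ with probability tending to one.

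The $(r+1)$-th singular value of $X$ is at most $\|e\|_{sp}$. Hence $\|F\Lambda^{0\prime}(I-\hat V\hat V')\|_{sp}\le2\|e\|_{sp}$, and so
$$
\|(I-\hat V\hat V')\Lambda^0\|_{sp}^2\le C_0(1+N/T_0),
$$
where $C_0$ depends only on $\Theta$ and $M$. If $K\ge2C_0$, then $\frac12\Lambda^{0\prime}\Lambda^0\preceq HH'\preceq\Lambda^{0\prime}\Lambda^0$. Multiply on both sides by $B_N^{-1}$ and use A1. $\Box$

By B(i), the joint law of the initial block and $\{v_t,e_t\}_{t\ge1-n}$ is within $o(1)$ in total variation of the product of its marginals. In the remaining upper bounds, we may therefore treat $\hat V$ as nonrandom and assume the conclusion of Lemma 2. All constants are uniform over such $\hat V$.

**Proof of Lemma 3.** Put $\rho=TN^{-\alpha_*}+N^{-\alpha_r}$.

*Step 1: the periodic subspace.* Write $s=\mathcal Tv$, where $v$ stacks $v_{1-n},\dots,v_T$. Let $\Pi$ map $(a_1,\dots,a_T)$ to its periodic extension over these dates, so that $\|\Pi\|_{sp}^2\le2$ for $T\ge n$. The matrix $\mathcal C=\mathcal T\Pi$ is block circulant with symbol $H'\Theta(z)$. It has rank $qT$, and $P=\mathcal C\mathcal C^+$.

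By the discrete Fourier transform,
$$
\|\mathcal C^+\|^2=\sum_{z^T=1}\mathrm{tr}(\Theta^*HH'\Theta)^{-1},
$$
$$
\|(I_T\otimes H'^{-1})P\|^2=\sum_{z^T=1}\mathrm{tr}\big[\Theta(\Theta^*HH'\Theta)^{-1}\Theta^*\big].
$$
By Lemma 2, both sums are at most $C\sum_{z^T=1}\mathrm{tr}\,G(z)^{-1}$.

The function $\mathrm{tr}\,G(e^{i\omega})^{-1}$ is a ratio of trigonometric polynomials of bounded degree, so it has a bounded number of monotone pieces. Its total variation is therefore at most $CN^{-\alpha_r}$. The last sum differs from $TR_N$ by at most this amount. Hence both displayed quantities are at most $C\rho$. Since $\mathrm{Var}(\xi)\preceq MI$, part (i) follows from Markov's inequality.

For later use, write $v=\Psi\varepsilon$ and $Z=\Psi'(\Psi\Psi')^{-1}\Pi\mathcal C^+$. Then
$$
s=\mathcal T\Psi\varepsilon,\qquad P=\mathcal T\Psi Z,\qquad \|Z\|^2\le C\rho .
$$

*Step 2: a fixed projector.* Let $Q$ be any nonrandom orthogonal projector, and put $a_Q=\|(I-Q)s\|$. For $x\ge1$, I claim that with probability at least $1-2e^{-x}$,
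$$
\|(I-Q)P\|_{nuc}\le C(x+\sqrt\rho\,a_Q). \tag{8}
$$
Let $\mathcal K=(I-Q)\mathcal T\Psi$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. For an integer $k$, form $\mathcal K_k$ by replacing each $\sigma_i$ with $\min(\sigma_i,\sigma_k)$.

The matrix $(I-Q)P=\mathcal KZ$ has singular values at most one. It differs from $\mathcal K_kZ$ by a matrix of rank less than $k$. By singular value interlacing,
$$
\|(I-Q)P\|_{nuc}\le k+\|\mathcal K_kZ\|_{nuc}\le k+\|\mathcal K_k\|\,\|Z\|.
$$
Also $\|\mathcal K_k\|^2\ge k\|\mathcal K_k\|_{sp}^2$. Take $k=\lceil C_1x\rceil$ with $C_1$ large. The Hanson–Wright inequality applied to $\mathcal K_k'\mathcal K_k$ then gives
$$
a_Q^2=\|\mathcal K\varepsilon\|^2\ge\|\mathcal K_k\varepsilon\|^2\ge\tfrac12\|\mathcal K_k\|^2
$$
with the stated probability. This proves (8).

Now take $Q=Q_A$ with $A\in\mathcal A_q$. The constraints in (5) are linearly independent, since a dependence among them would give a nonzero polynomial row vector $u(z)$ with $u(z)A(z)=0$. Hence $\mathrm{rank}\,Q=qT+(r-q)\ell$.

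Write $Q-P=Q(I-P)-(I-Q)P$. The nonzero singular values of $(I-Q)P$ are the sines of the principal angles between the two ranges. Those of $Q(I-P)$ are the same, together with $(r-q)\ell$ additional ones equal to one. Therefore
$$
\|Q-P\|_{nuc}\le2\|(I-Q)P\|_{nuc}+r\ell.
$$
Since $\|Q-P\|_{sp}\le1$, both $|\xi'(Q-P)\xi|$ and $\|(Q-P)\xi\|^2$ are at most $\xi'|Q-P|\xi$, where $|Q-P|$ is the matrix absolute value. Combine (8), (F2), and (F1) applied conditionally on $s$. With probability at least $1-6e^{-x}$,
$$
|\xi'(Q-P)\xi|+\|(Q-P)\xi\|^2+|\xi'(I-Q)s|\le C\big(x+\sqrt{\rho+x}\;a_Q\big). \tag{9}
$$

*Step 3: uniformity.* If $\mathcal R$ is the constraint matrix in (5), then $Q_A=I-\mathcal R'(\mathcal R\mathcal R')^{-1}\mathcal R$. Each entry is thus a ratio of polynomials of degree at most $2rT$ in the coefficients of $A$, with positive denominator $\det(\mathcal R\mathcal R')$. The number of coefficients is fixed.

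Compare every entry with every multiple of $(NT)^{-2}/(rT)$ in $[-1,1]$. Each comparison is the sign of a polynomial, so there are at most $(NT)^C$ patterns of outcomes. Two projectors with the same pattern are within $(NT)^{-2}$ of each other in spectral norm. Choose one projector from each pattern to form a net.

Take $x=C_2\log(NT)$ with $C_2$ large. By the union bound, (8) and (9) hold throughout the net with probability tending to one. Since $\|s\|^2+\|\xi\|^2=O_p(NT)$ and $\rho\le2T$, moving from any $Q_A$ to its representative changes both sides of (9) by $o_p(1)$, uniformly in $A$. So, after enlarging $C$, (9) holds for all $A\in\mathcal A_q$ with probability tending to one.

*Step 4: least squares.* Permute the rows of $H'\Theta(z)$ and split them into a $q\times q$ block $D_1$, with determinant not identically zero, and a remaining block $D_2$. The matrix
$$
A_0=(-D_2\,\mathrm{adj}\,D_1,\ (\det D_1)I_{r-q})
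$$
has degree at most $qn$ and annihilates $H'\Theta$. After undoing the permutation, it belongs to $\mathcal A_q$. Thus $Q_{A_0}s=s$ and $Q_{A_0}\succeq P$.

By the choice of $\hat A$, $\|(I-\hat Q)y\|^2\le\xi'(I-P)\xi+1$. Expanding the square and using (9),
$$
a_{\hat Q}^2\le\xi'(\hat Q-P)\xi-2\xi'(I-\hat Q)s+1\le C\big(x+\sqrt{\rho+x}\;a_{\hat Q}\big).
$$
Hence $a_{\hat Q}^2\le C(\rho+x)$. Another use of (9) gives $\|(\hat Q-P)\xi\|^2\le C(\rho+x)$. Part (ii) follows from
$$
\hat Qy-s-P\xi=-(I-\hat Q)s+(\hat Q-P)\xi.\qquad\Box
$$

**Proof of Proposition 2(ii).** Step 4 gives $\mathrm{SSR}(q)\le\|\xi\|^2=O_p(T)$.

Let $q'<q$ and $A\in\mathcal A_{q'}$. Then $\mathrm{rank}\,Q_A\le(q-1)T+r\ell$, so $(I-Q_A)P$ has at least $T-r\ell$ singular values equal to one. Apply (8) on the net of Step 3 for $\mathcal A_{q'}$, with $x\asymp\log(NT)=o(T)$. With probability tending to one,
$$
\inf_{A\in\mathcal A_{q'}}a_{Q_A}^2\ge cT^2/\rho\ge c'TN^{\alpha_r}.
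$$
Since $\|(I-Q_A)y\|\ge a_{Q_A}-\|\xi\|$, it follows that $\mathrm{SSR}(q')>T\log N$ with probability tending to one. $\Box$

### Proofs for Section 4

**Proof of Lemma 4.** Let $I$ range over the sets of $q$ rows whose minor $\mu_I(z)$ is not identically zero. Let $\nu$ be the number of these sets, and let $S_I$ be the matrix that selects the rows in $I$.

*Step 1: one-sided weights.* Factor
$$
\det(S_IB_N\Theta)=N^{\alpha(I)/2}\mu_I=b_Io_I,\qquad o_I(z)=N^{\alpha(I)/2}\prod_{z_0}(1-z/z_0),
$$
where the product is over the zeros of $\mu_I$ with $|z_0|\ge1$. The polynomial $b_I$ does not depend on $N$, and all its zeros are in the open disc.

I construct functions $c_I$, analytic in the open disc, such that
$$
\sum_Ic_Io_I=1,\qquad |c_I(z)|\le C\big/\max_{I'}|o_{I'}(z)|. \tag{10}
$$
This is a problem of the type solved by Carleson's (1962) corona theorem, but here it has an elementary solution.

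Put $\kappa=2qn+1$ and $f_I=o_I^{1/\kappa}$, taking the branch that is positive at zero. Each factor $1-z/z_0$ has positive real part in the disc, so $|\arg f_I|\le\pi/4$. Hence $f=\sum_If_I$ satisfies $|f|\ge\max_I|f_I|/\sqrt2$.

Expand $1=(\sum_If_I/f)^{\nu\kappa}$. Every monomial contains the factor $(f_I/f)^\kappa=o_If^{-\kappa}$ for some $I$, and its remaining factors are bounded by $\sqrt2$ each. Assigning each monomial to one such $I$ gives (10). By A2, the $o_I$ have no common zero, so each $c_I$ is bounded in the disc.

*Step 2: a left inverse.* Put $b=\prod_Ib_I$ and
$$
\Phi^{(1)}=\sum_Ic_I\,(b/b_I)\,\mathrm{adj}(S_IB_N\Theta)\,S_I.
$$
Then $\Phi^{(1)}B_N\Theta=bI_q$. On the circle, (4) gives $\|\mathrm{adj}(S_IB_N\Theta)\|^2\le g_{q-1}$ and $\max_I|o_I|^2\ge cg_q$. By (10) and Parseval's identity, $\|\Phi^{(1)}\|^2\le CR_N$.

By the definition of $k_1$, the polynomial $b$ and the minors $\mu_I$ with $I\subset\{1,\dots,k_1\}$ have no common zero. So there are fixed polynomials $u_0$ and $u_I$ with $u_0b+\sum_{I\subset\{1,\dots,k_1\}}u_I\mu_I=1$. Define
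$$
\Phi^{(2)}=u_0\Phi^{(1)}+\sum_{I\subset\{1,\dots,k_1\}}u_I\,\mathrm{adj}(S_I\Theta)\,S_IB_N^{-1}.
$$
Then $\Phi^{(2)}B_N\Theta=I_q$ and
$$
\|\Phi^{(2)}\|^2\le C(R_N+N^{-\alpha_{k_1}})\le CN^{-\alpha_\dagger}.
$$
Both properties survive when the coefficients of $\Phi^{(2)}$ are replaced by their real parts.

*Step 3: truncation.* Put $p'=\lfloor p/2\rfloor$ and $\chi_l=(1-l/p')_+$. Define $\Phi^{(3)}_l=\chi_l\Phi^{(2)}_l$. Then $\Phi^{(3)}B_N\Theta=I_q+\mathcal E$, where
$$
\mathcal E_l=\sum_{j=0}^{\min(n,l)}(\chi_{l-j}-\chi_l)\Phi^{(2)}_{l-j}B_N\Theta_j .
$$
Since $|\chi_{l-j}-\chi_l|\le n/p'$, we get $\|\mathcal E\|\le CN^{\alpha_1/2}\|\Phi^{(2)}\|/p$.

By A2, $\Theta$ has a fixed real polynomial left inverse $\Theta^-$. Set
$$
\Phi=\Theta\,(\Phi^{(3)}-\mathcal E\,\Theta^-B_N^{-1}).
$$
Then $\Phi B_N\Theta=\Theta$, and the degree of $\Phi$ is at most $p'+C\le p$. Finally,
$$
\|\Phi\|\le C\big(1+N^{(\alpha_1-\alpha_r)/2}/p\big)\|\Phi^{(2)}\|\le CN^{-\alpha_\dagger/2}.\qquad\Box
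$$

**Proof of Proposition 4(i).** By B(ii), $p^2\ge T_0\ge cN^{1-\alpha_r}$, so Lemma 4 applies. Define $b_0$ by
$$
b_0'y_t^{(p)}=\Phi(L)J^{-1}y_t=F_t^0+\Phi(L)J^{-1}\xi_t .
$$
By A3, the last term has mean square at most $CN^{-\alpha_\dagger}$ at every date.

Put $\bar b=\hat bH^{-1}$. This is the coefficient in the regression of $H'^{-1}\hat F_t$ on $y_t^{(p)}$. Least squares is a projection, so Proposition 2, applied to dates $1,\dots,T_1$, gives
$$
\sum_{t=p+1}^{T_1}\|(\bar b-b_0)'y_t^{(p)}\|^2\le\sum_{t=p+1}^{T_1}\|H'^{-1}\hat F_t-b_0'y_t^{(p)}\|^2=O_p(TN^{-\alpha_\dagger}). \tag{11}
$$

Write $y_t^{(p)}=\mathcal Lw_t$, where $w_t$ stacks $v_t,\dots,v_{t-p-n}$ and $\xi_t,\dots,\xi_{t-p}$. The eigenvalues of $Ew_tw_t'$ lie in $[M^{-1},M]$. By (F3), the sample second moment matrix of $w_t$ differs from its mean by $O_p(p/\sqrt T)$ in Frobenius norm. This is $o_p(1)$ under Assumption C. Hence (11) implies
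$$
\|\mathcal L'(\bar b-b_0)\|^2=O_p(N^{-\alpha_\dagger}).
$$

For large $T_0$, the vector $w_T$ involves only dates after $T_1+T_0$. By B(i), it may be treated as independent of $\bar b$. Then
$$
E\big[\|(\bar b-b_0)'y_T^{(p)}\|^2\mid\bar b\big]\le M\|\mathcal L'(\bar b-b_0)\|^2=O_p(N^{-\alpha_\dagger}).
$$
Adding the error of $b_0'y_T^{(p)}$ completes the proof. $\Box$

**Proof of Proposition 4(ii).** As in the proof of Proposition 1, reduce to i.i.d. $\mathcal N(0,\sigma^2)$ arrays. Let $\Omega_T=\mathrm{Var}(F_T^0\mid X_t,\,t\le T)$. Conditioning on less information cannot reduce the variance, so (7) gives $\mathrm{tr}\,\Omega_T\ge cN^{-\alpha_*}$.

By the minimality of $k_1$, there are $|\zeta|<1$ and a nonzero $a\in\mathbb C^q$ such that the first $k_1-1$ entries of $u=\Theta(\zeta)a$ vanish. By A2, $u\ne0$. Multiplying $a$ by a complex scalar, we may assume $\mathrm{Re}\,u\ne0$.

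For $t\le T$, put $a_t=\mathrm{Re}(\zeta^{T-t}a)$ and $u_t=\mathrm{Re}(\zeta^{T-t}u)$, with $0^0=1$. Then $\Theta(L)a_t=u_t$. Consider
$$
\eta=\sum_{t\le T}\big(a_t'v_t-u_t'\Lambda^{0\prime}e_t\big).
$$
For every $t\le T$,
$$
\mathrm{Cov}(X_t,\eta)=\sigma^2(\Lambda^0u_t-\Lambda^0u_t)=0.
$$
The filtering error of $F_T^0$ therefore has covariance $\mathrm{Cov}(F_T^0,\eta)=\sigma^2\mathrm{Re}\,u$ with $\eta$. Because the first $k_1-1$ entries of $u$ vanish and $|\zeta|<1$, Assumption A1 gives $\mathrm{Var}(\eta)\le CN^{\alpha_{k_1}}$. The Cauchy–Schwarz inequality yields $\mathrm{tr}\,\Omega_T\ge cN^{-\alpha_{k_1}}$.

Combining the two bounds, some coordinate of $F_T^0$ is conditionally normal with variance at least $cN^{-\alpha_\dagger}$. A normal variable lies within half a standard deviation of any given point with probability less than $1/2$. This proves the claim. $\Box$
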